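\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The Age of Gossip with Bounded Version Stamps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends status updates to a network of $n$ nodes, which forward them by memoryless gossip. The usual analysis of version age lets each update carry an unbounded version number. This work asks how many distinct stamps are needed when nodes forward stamps unchanged and a fixed rule declares one of any two distinct stamps to be the newer. For networks with polynomially bounded rates, the worst-case answer is $\Theta(\log^* n)$, where $\log^*$ is the iterated logarithm. If the source knows the mean flooding time, then on every such network $2\log^* n+O(\eps^{-1}\log(1/\eps))$ stamps keep the average age of the stalest node within a factor $1+\eps$ of its value with unbounded version numbers. Conversely, there are networks on which every such rule with $o(\log^* n)$ stamps, under every source strategy without feedback, loses an unbounded factor. The obstruction is a long-lived state in which old updates overwrite one another in proportions given by the equilibrium of a zero-sum game.
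\end{abstract}

\section{Introduction}
Gossip keeps replicas of a changing status up to date with almost no coordination \cite{demers}. A node sends what it has to a random neighbor, and the neighbor keeps the newer of the two updates. Yates \cite{yates} introduced version age to measure how well this works, and derived linear equations for its average on an arbitrary network.

That model is meant for very short messages and for nodes without accurate clocks. Yet its one decision, which of two updates is newer, relies on a version number that grows forever. An implementation must eventually reuse its stamps. Some set of stamps then forms a cycle in which each looks newer than the last, and old updates with these stamps can chase one another through the network. Three such sequence numbers disabled the ARPANET in 1980 \cite{rfc789}. Making this event rare does not by itself control the average age, because the resulting state can last exponentially long in the network size.

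This work determines the number of stamps that gossip needs, up to a constant factor, among protocols in which nodes only compare stamps by a fixed rule that orders every pair. The answer is unbounded, but it grows only as $\log^* n$. The protocol that attains it asks nothing new of the nodes: they have no identifiers, timers or acknowledgments, and each stores a single update. The lower bound applies to every such rule and every feedback-free way of assigning stamps at the source. Its main step is an explicit Lyapunov function for a star network, valid for every rule.

\section{System Model and Summary of Results}\label{sec:model}
The network is that of \cite{yates}. Source node $0$ generates versions as a rate $\lambda_{00}$ Poisson process. For $i\in\{0\}\cup\Ncal$ and $j\in\Ncal=\{1,\ldots,n\}$ with $j\ne i$, node $i$ transmits its current update to node $j$ as a rate $\lambda_{ij}$ Poisson process. These processes are independent. A pair $(i,j)$ with $\lambda_{ij}>0$ is a link, and every node is reachable from the source. Let $\Lambda$ be the sum of the link rates, and let
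\begin{equation}
R=\Lambda/(\text{smallest link rate})\ge n.
\end{equation}
If each node splits a rate $\lambda$ evenly among its neighbors and $\lambda_{0j}=\lambda/n$, then $R\le n(n+1)$.

In \emph{ideal gossip}, a receiver keeps the update with the larger version number. Let $X_i(t)$ be the number of versions by which node $i$ is then out of date, and put
\begin{equation}
\bar v_i=\lim_{t\to\infty}\E[X_i(t)],\qquad
\bar v_{\max}=\lim_{t\to\infty}\E\bigl[\max_i X_i(t)\bigr].
\end{equation}
A \emph{chain} is a sequence of transmissions at increasing times along a path from the source. If $s_i(t)$ is the latest starting time of a chain that reaches $i$ by time $t$, then $X_i(t)$ counts the versions generated in $(s_i(t),t]$. No forwarding rule can do better with the same transmissions. An interval \emph{floods} if it contains a chain to every node. The flooding time $T_F$ is the least $t$ for which $[0,t]$ floods. Since $\min_i s_i(t)\ge t-y$ exactly when $[t-y,t]$ floods,
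\begin{equation}\label{eq:vmax}
\bar v_{\max}=\lambda_{00}\E[T_F].
\end{equation}

A \emph{$K$-stamp protocol} replaces version numbers by $K$ stamps. It has two parts.
\begin{itemize}
\item The \emph{comparison rule} is a tournament on the stamps: of any two distinct stamps $a$ and $b$, exactly one \emph{beats} the other, written $a\succ b$. Each node stores and forwards one update with its stamp. It replaces them by an incoming update and stamp if and only if the incoming stamp beats its own.
\item The \emph{source strategy} assigns a stamp to each transmission of the source. It may use the time, the network parameters, the version process, the source's own transmissions and private randomness. It does not observe the transmissions of other nodes.
\end{itemize}
For example, a counter with odd modulus, compared the shorter way around the circle, is such a protocol. We write $\tilde X_i(t)$ for the version age under a protocol, and define
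\begin{equation}
\tilde v_i=\limsup_{T\to\infty}\frac1T\int_0^T\E[\tilde X_i(t)]\,dt,\qquad
\tilde v_{\max}=\limsup_{T\to\infty}\frac1T\int_0^T\E\bigl[\max_i\tilde X_i(t)\bigr]dt.
\end{equation}
Below, $\log^*y$ is the number of applications of $\log_2$ that bring $y$ to at most $1$, and $\exp^{(k)}$ is the $k$-fold exponential. The constant $C$ and all implied constants are absolute unless stated otherwise.

\begin{theorem}\label{thm:upper}
Let $0<\eps,\delta\le1/2$, and consider any network with $\Prob[T_F>\tau]\le\delta$. There is a protocol with
\begin{equation}\label{eq:K}
K\le 2\bigl(\log^*R-\log^*(1/\delta)\bigr)^+ +C\eps^{-1}\log(1/\eps)
\end{equation}
stamps such that, from every initial state,
\begin{equation}\label{eq:upper}
\tilde v_i\le\bar v_i+\eps\lambda_{00}\tau\quad(i\in\Ncal),\qquad
\tilde v_{\max}\le\bar v_{\max}+\eps\lambda_{00}\tau.
\end{equation}
The source stamp is a periodic function of time, and the protocol depends only on $\eps,\delta,\tau$ and $R$. If all nodes start with the current version and a designated stamp, the same bound on the average excess over ideal gossip holds on every finite horizon $[0,T]$.
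\end{theorem}

By Markov's inequality, $\tau=2\E[T_F]$ and $\delta=1/2$ are always admissible. With \eqref{eq:vmax}, they give $\tilde v_{\max}\le(1+2\eps)\bar v_{\max}$. The iterated logarithm cannot be removed.

\begin{theorem}\label{thm:lower}
Let $K\ge3$, $H\ge2$ and $n\ge\exp^{(CK)}(H)$. There is an $n$-node network with $\lambda_{00}=1$, link rates in $[1,n]$ and $\bar v_{\max}\le4$, on which every $K$-stamp protocol, from every initial state, has $\tilde v_i\ge H$ at some node $i$.
\end{theorem}

Taking $H=4\alpha+1$ and combining the two theorems gives our main conclusion.

\begin{corollary}
Fix $\alpha>1$ and $c\ge1$. Let $K(n)$ be the least $K$ such that every $n$-node network with link rates in $[n^{-c},n^c]$ has a $K$-stamp protocol with $\tilde v_{\max}\le\alpha\bar v_{\max}$. Then $K(n)=\Theta(\log^*n)$ as $n\to\infty$.
\end{corollary}

Section~\ref{sec:apps} applies Theorem~\ref{thm:upper} to the networks of \cite{yates}. The proofs of the two theorems are in Sections~\ref{sec:upper} and~\ref{sec:lower}.

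\section{Related Work}
After \cite{yates}, version age was evaluated for rings and clustered networks \cite{buyukates} and for many other topologies and protocols; see the survey \cite{survey}. Maranzatto and Michelen \cite{mm} identified the age with a first passage time, and our description of ideal gossip by chains follows their viewpoint. Kaswan and Ulukus \cite{stomp} studied adversaries that alter timestamps. The stamps in these works are unbounded.

Bounded stamps have a long history in distributed computing. Israeli and Li \cite{il} modeled a stamp system as a precedence graph and showed that exponentially many labels are needed to order $n$ processes under worst-case scheduling. Nested three-cycles appear in their work and in that of Dolev and Shavit \cite{ds}, and our tournament is a sparse form of this idea. Mukund and Sohoni \cite{ms} track the latest gossip exactly with bounded labels when processes exchange information in both directions. Network protocols use wrap-around counters \cite{rfc1982}, and guard against their failure with timers or resets \cite{perlman,apv}. Our protocol also uses resets. They are unacknowledged and can fail, so each is protected by an exponentially slower one.

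On the complete graph, self-stabilizing dissemination is possible with three-bit messages \cite{bkn}, and with a constant number of states \cite{dk}. Those protocols let nodes rewrite what they forward, and the source in \cite{dk} needs no knowledge of $n$. The complete graph is thus an easy case, and the contribution here concerns arbitrary networks.

The lower bound uses the theory of tournament games \cite{fr,lll}. Laslier and Laslier \cite{ll} proved by an entropy argument that an urn reinforced by the winner among three samples converges to the optimal strategy of such a game. The hub of a star plays a similar role, as it does in the amplification of selection \cite{lhn}. Our Lyapunov function modifies their entropy, and the fast motion of the hub is handled by the perturbed test function method \cite{kushner}.

\section{Applications of Theorem~\ref{thm:upper}}\label{sec:apps}
Suppose that $n\ge2$ and that $R$ is bounded by a fixed polynomial in $n$. With $\delta=1/n$, the first term of \eqref{eq:K} is bounded. A number of stamps independent of $n$ then makes the excess age any fixed fraction of $\lambda_{00}\tau$, where $\tau$ is the $(1/n)$-dissemination time in the sense of \cite{shah}.

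\subsection{The Complete Graph}
Let $\lambda_{ij}=\lambda/(n-1)$ and $\lambda_{0j}=\lambda/n$. When a flood has reached $k$ nodes, it reaches another at rate at least $\lambda r_k$, where $r_k=(k+1)(n-k)/n\ge1$. Since $\sum_k 1/r_k\le2(1+\ln n)$,
\begin{equation}
\E\bigl[e^{\lambda T_F/2}\bigr]\le\prod_{k=0}^{n-1}\Bigl(1-\frac1{2r_k}\Bigr)^{-1}\le e^2n^2.
\end{equation}
We may therefore take $\tau=(6\ln n+4)/\lambda$ and $\delta=1/n$. By \cite[Theorem~2]{yates}, $\bar v_i\le(\lambda_{00}/\lambda)\sum_{k=1}^n1/k$. Hence $O(\eps^{-1}\log(1/\eps))$ stamps give
\begin{equation}
\tilde v_i\le(1+\eps)\frac{\lambda_{00}}{\lambda}\sum_{k=1}^n\frac1k.
\end{equation}

\subsection{The Ring and Other Symmetric Networks}
The stalest node can be much older than a typical node, so an excess of $\eps\bar v_{\max}$ need not be small relative to $\bar v_i$. Let $v^*=\max_i\bar v_i$. By Markov's inequality, an interval of length $2v^*/\lambda_{00}$ contains a chain to a given node with probability at least $1/2$. Independent repetition and a union bound allow $\tau=2\lceil2\log_2n\rceil v^*/\lambda_{00}$ with $\delta=1/n$. Applying Theorem~\ref{thm:upper} with accuracy of order $\eps/\log n$ gives $\tilde v_i\le\bar v_i+\eps v^*$ for all $i$. For fixed $\eps$, the stamp occupies $(1+o(1))\log_2\log_2n$ bits. On the symmetric ring, and whenever all $\bar v_i$ are equal, this preserves the age of every node within a factor $1+\eps$.

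\section{Nested Resets}\label{sec:upper}
Measure time in units of $\tau$. An interval of integer length $P$ then fails to flood with probability at most $\delta^P$. We may assume that $1/\eps$ is an integer.

\subsection{The Protocol}
For a large absolute constant $C_1$, define
\begin{equation}
P_1=\lceil C_1\log_2(1/\eps)\rceil,\qquad P_{\ell+1}=\lceil\delta^{-P_\ell/20}\rceil.
\end{equation}
Let $L\ge2$ be the first index with $P_L\ge(2R)^{C_1R}$. We have $P_{\ell+1}\ge2P_\ell$. The numbers $y_\ell=P_\ell/40$ satisfy $y_2\ge1/\delta$ and $y_{\ell+1}\ge2^{y_\ell}$, so
\begin{equation}\label{eq:L}
L\le\bigl(\log^*R-\log^*(1/\delta)\bigr)^++O(1).
\end{equation}

Let $m=2P_1/\eps$. The tournament $\Tcal_0$ consists of the residues modulo $2m+1$, with $a\succ b$ when $a-b$ is congruent to one of $1,\ldots,m$. For $1\le\ell\le L$, the tournament $\Tcal_\ell$ adds a \emph{clear} stamp $c_\ell$ and a \emph{release} stamp $d_\ell$ to $\Tcal_{\ell-1}$, with
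\begin{equation}\label{eq:cycle}
c_\ell\succ a,\qquad d_\ell\succ c_\ell,\qquad a\succ d_\ell\qquad\text{for all }a\in\Tcal_{\ell-1}.
\end{equation}
The comparison rule is $\Tcal_L$. It has $2m+1+2L$ stamps, which gives \eqref{eq:K}.

The source divides time into nested frames. A level-$\ell$ \emph{frame} has three parts: a \emph{body} of length $B_\ell$, a clear phase of length $P_\ell$ with stamp $c_\ell$, and a release phase of length $P_\ell$ with stamp $d_\ell$.
\begin{itemize}
\item A level-$1$ body has length $P_1^3/\eps$. It is divided into \emph{slots} of length $\eps/2$, and slot $k=0,1,\ldots$ uses stamp $k\bmod(2m+1)$.
\item For $\ell\ge2$, the body consists of the fewest level-$(\ell-1)$ frames with total length at least $P_\ell^3/\eps$.
\end{itemize}
The source repeats level-$L$ frames forever. By induction, the frame length $W_\ell=B_\ell+2P_\ell$ satisfies
\begin{equation}\label{eq:W}
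P_\ell^3/\eps\le B_\ell\le W_\ell\le2P_\ell^3/\eps.
\end{equation}

Except at time $0$, a level-$\ell$ frame directly follows a release phase of some level $j\ge\ell$. The frame \emph{starts clean} if every node then holds an update that the source sent in that phase. At time $0$, clean means that all nodes hold the current version with stamp $d_L$. A frame is \emph{sound} if each of its three parts floods. It is unsound with probability at most $3\delta^{P_\ell}$.

\begin{lemma}\label{lem:reset}
If a level-$\ell$ frame starts clean and is sound, then at its end every node holds an update sent in its release phase.
\end{lemma}
\begin{IEEEproof}
All nodes begin with one stamp $d_j$, $j\ge\ell$. During the body the source uses stamps in $\Tcal_{\ell-1}$, and each of these beats $d_j$. Membership in $\Tcal_{\ell-1}$ therefore passes along every chain and is not lost. At the end of the body every node has such a stamp. By \eqref{eq:cycle}, the same argument then applies to $c_\ell$, and finally to $d_\ell$.
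\end{IEEEproof}

The lemma holds whatever goes wrong among the stamps in $\Tcal_{\ell-1}$. Thus each level repairs those below it.

\subsection{Recovery of the Top Level}
Level $L$ must repair itself. The phases are long and the other transmissions cannot be suppressed throughout them, so we need a recovery probability that does not depend on their length. Put
\begin{equation}
D=(3n+3)^{n+4},\qquad\beta=(eRD)^{-D}.
\end{equation}
Our choice of $L$ ensures $(D/\beta)^2\le2^{P_L/4}$.

\begin{lemma}\label{lem:recover}
From any state at the start of a level-$L$ frame, one of the next $D$ level-$L$ frames starts clean with probability at least $\beta$.
\end{lemma}
\begin{IEEEproof}
Give color $0$ to the stamps in $\Tcal_{L-1}$, color $1$ to $c_L$ and color $2$ to $d_L$. Call a link $(i,j)$ \emph{active} if the color of $i$ is one more than that of $j$, modulo $3$. A transmission changes the receiver's color exactly when the link is active. The source advances one color with each part of a frame.

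We synchronize the strongly connected components of $\Ncal$ one at a time, in topological order. Let $U$ consist of the source and the components already treated, and let $\Ccal$ be the next component. No link enters $U\cup\Ccal$ from outside. A \emph{marked state} is a coloring of $U\cup\Ccal$ together with a spanning forest of links, directed from parents to children. Each tree must have a single color, and $U$ must form a fixed subtree rooted at the source. There are two kinds of moves.
\begin{enumerate}
\item If $(i,j)$ is active, then $j$ and its descendants take the color of $i$, and $i$ becomes the parent of $j$. Here necessarily $j\in\Ccal$.
\item If no link within $U\cup\Ccal$ is active, then the next part of the frame begins, and the source's whole tree takes the source's new color.
\end{enumerate}
Each move is realized by at most $n$ transmissions, sent from parents to children. The number of trees never increases, and it decreases when the first move is applied to a root.

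We claim that a state with a single tree is reachable from every marked state. Some move is always available, so we can reach a set of states that is closed and strongly connected under moves. The roots are the same throughout this set. Say that a node \emph{turns} if its color changes in some move within the set. A node that turns takes all three colors. If $i$ turns and $(i,j)$ is a link with $j\in\Ccal$, then $j$ turns: otherwise $(i,j)$ is active in some state, and the first move changes $j$. Every move turns either a node of $\Ccal$ or all of $U$. Since $\Ccal$ is strongly connected and has a link from $U$, every node of $\Ccal$ turns. A root in $\Ccal$ can turn only by ceasing to be a root. The source is therefore the only root, which proves the claim.

To treat $\Ccal$, pass the source's color through $U$ at the start of a part, and regard the nodes of $\Ccal$ as singleton trees. Then follow a shortest sequence of moves to a single tree. There are at most $(3n+3)^{n+1}$ marked states, which bounds the number of moves. Within each part, the prescribed moves leave no active link in $U\cup\Ccal$. Later transmissions in that part thus cannot change its colors.

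After the last component, at most six further moves of the second kind carry the network through a complete frame and give a clean start. In total, fewer than $D$ transmissions are prescribed, in fewer than $D$ parts. Each part has length at least $1/\Lambda$, because $\Lambda\tau\ge\ln2$. A given list of $k$ transmissions is exactly what happens in the first $1/\Lambda$ time units of a part with conditional probability at least $e^{-1}R^{-k}/k!$. The product of these bounds is at least $\beta$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Run the protocol and ideal gossip with the same transmissions, and suppose first that time $0$ is a clean start. Let $\tilde s_i(t)$ be the time at which the update held by $i$ left the source. Initial updates are assigned time $0$ in both systems. Define
\begin{equation}
\Delta(t)=\max_i\,[s_i(t)-\tilde s_i(t)].
\end{equation}
These times are independent of the version process. Hence the expected excess version age, at any given node or at the stalest node, is at most $\lambda_{00}\E[\Delta(t)]$. It suffices to prove
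\begin{equation}\label{eq:goal}
\int_0^T\E[\Delta(t)]\,dt\le\eps T.
\end{equation}
We use two facts throughout. First, $\min_i\tilde s_i(t)$ never decreases. Second, at most $T/B_\ell$ level-$\ell$ bodies end by time $T$.

For a fixed $t$, consider the following bad events, whenever the frame they mention exists.
\begin{itemize}
\item $E_0$: some run of $m$ consecutive slots in the level-$1$ frame containing $t$ does not flood.
\item $E_{\ell-1}$, for $2\le\ell\le L$: the level-$\ell$ frame containing $t$ contains an unsound level-$(\ell-1)$ frame.
\item $E_L$: the level-$L$ frame containing $t$ does not start clean.
\end{itemize}
A run of $m$ slots has length $P_1$, so
\begin{equation}\label{eq:bad}
\Prob[E_0]\le(2W_1/\eps)\delta^{P_1},\qquad\Prob[E_{\ell-1}]\le3W_\ell\delta^{P_{\ell-1}}\quad(2\le\ell\le L).
\end{equation}

\emph{No bad event occurs.} By Lemma~\ref{lem:reset}, every frame containing $t$ started clean. Suppose that $t$ lies in a level-$1$ frame. By induction on $k$, during slot $k$ every node holds either an update from slots $k-m,\ldots,k$ of this body or, only if $k<m$, an update from the preceding release phase. Indeed, $\Tcal_L$ orders these stamps correctly, and the flood in slots $k-m+1,\ldots,k$ removes everything older. The protocol thus delivers an update from the same slot as ideal gossip whenever a chain within the body has reached the node.

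It follows that $\Delta(t)\le\eps/2$ in a level-$1$ body, except in the first $m$ slots after a level-$j$ release phase, where $\Delta(t)\le P_1+P_j\le2P_j$. Now suppose that $t$ lies in a clear or release phase of level $\ell$. When the body of that frame ended, all updates were at most $P_\ell$ time units old. For $\ell=1$ this follows from the last $m$ slots, and for $\ell\ge2$ from Lemma~\ref{lem:reset}. Hence $\Delta(t)\le3P_\ell$. This case contributes to \eqref{eq:goal} at most
\begin{equation}\label{eq:part1}
T\Bigl(\frac\eps2+\sum_{\ell=1}^L\frac{8P_\ell^2}{B_\ell}\Bigr)\le T\Bigl(\frac\eps2+\frac{16\eps}{P_1}\Bigr).
\end{equation}

\emph{The bad event of largest index is $E_{\ell-1}$, with $1\le\ell\le L$.} The level-$\ell$ frame containing $t$ started clean. Thus $\Delta(t)$ is at most $W_\ell$ plus the length of the release phase preceding that frame. This deterministic bound has integral at most
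\[
TW_\ell+\sum_j(T/B_j)P_jW_\ell\le2TW_\ell.
\]
By \eqref{eq:W}, \eqref{eq:bad} and $P_\ell^6\le64\delta^{-0.3P_{\ell-1}}$, these cases contribute at most
\begin{equation}\label{eq:part2}
T\Bigl(\frac{4W_1^2\delta^{P_1}}{\eps}+\sum_{\ell=2}^L6W_\ell^2\delta^{P_{\ell-1}}\Bigr)=O\bigl(T\eps^{-3}2^{-P_1/2}\bigr).
\end{equation}

\emph{The event $E_L$ occurs.} Suppose that the last level-$L$ frame to start clean was $j\ge1$ frames before the current one. That frame was unsound, and $\Delta(t)\le(j+2)W_L$. By Lemma~\ref{lem:recover}, the contribution is at most
\begin{equation}\label{eq:part3}
3T\delta^{P_L}W_L\sum_{j\ge1}(j+2)(1-\beta)^{\lfloor(j-1)/D\rfloor}
=O\bigl(T\delta^{P_L}W_L(D/\beta)^2\bigr)=O\bigl(T\eps^{-1}2^{-P_1/2}\bigr).
\end{equation}

For large $C_1$, the sum of \eqref{eq:part1}, \eqref{eq:part2} and \eqref{eq:part3} is at most $\eps T$. From an arbitrary initial state, the only additional case is that no level-$L$ frame has yet started clean. By Lemma~\ref{lem:recover}, its probability decays exponentially in $t$, so it does not affect the limiting averages. This completes the proof.

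\section{The Persistence of Old Updates}\label{sec:lower}
We show that a star can capture all the stamps in regular use, and then keep old updates circulating for an exponentially long time. Only a much rarer stamp can end this state. A sequence of stars of rapidly growing sizes therefore forces the source to keep new stamps in reserve at more and more time scales.

\subsection{Tournament Games}
Let $\Scal$ be a set of at most $K$ stamps. For $a,b\in\Scal$, let $A_{ab}=1$ if $a\succ b$, let $A_{ab}=-1$ if $b\succ a$, and let $A_{aa}=0$. We use the following theorem \cite{fr,lll}: there is a unique probability vector $p$ on $\Scal$ with $Ap\le0$, and $(Ap)_a=0$ if and only if $p_a>0$. This vector is the \emph{optimal strategy} of $\Scal$. Let $\Bcal$ be its support.

For a probability vector $x$ on $\Scal$ that is positive on $\Bcal$, define $u=Ax$ and
\begin{equation}
w_a=x_a(1-u_a),\qquad\Psi(x)=-\sum_{a\in\Bcal}p_a\ln w_a,\qquad\Gamma(x)=\sum_{a\in\Bcal}\frac{p_au_a}{1-u_a}.
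\end{equation}
Since $1-u_a=x_a+2\sum_{b\succ a}x_b$, we have
\begin{equation}\label{eq:w}
x_a^2\le w_a\le\min\{1,\,2x_a,\,1-u_a\}.
\end{equation}

\begin{lemma}\label{lem:game}
For $a\in\Bcal$, $p_a\ge1/K!$. Moreover, there is $\kappa=K^{-O(K)}$ in $(0,1)$ such that $\Gamma(x)\ge\kappa$ whenever $\Psi(x)\ge z_0$, where $z_0=2\ln(2K!)$.
\end{lemma}
\begin{IEEEproof}
Let $M$ be the restriction of $A$ to $\Bcal\times\Bcal$ with a row of ones appended. It has full column rank, since a kernel vector would perturb $p$ into a second optimal strategy. Apply Cramer's rule to a nonsingular $|\Bcal|\times|\Bcal|$ submatrix. The entries of its inverse are at most $K!$ in absolute value, and the entries of $p$ have a common denominator at most $K!$. Thus $p_a\ge1/K!$ on $\Bcal$, and $(Ap)_b\le-1/K!$ off $\Bcal$.

Put $\sigma=\sum_{b\notin\Bcal}x_b$. We have $y/(1-y)\ge y+y^2/2$ for $-1\le y<1$, and $p^{\mathsf T}u=-x^{\mathsf T}Ap$. Hence
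\[
\Gamma\ge\frac{\sigma}{K!}+\frac1{2K!}\max_{a\in\Bcal}u_a^2.
\]
Each entry of $M(x_\Bcal-p_\Bcal)$ has absolute value at most $\sigma+\max_{a\in\Bcal}|u_a|$. Consequently
\[
\max_{a\in\Bcal}|x_a-p_a|\le K\cdot K!\,\bigl(K!\,\Gamma+\sqrt{2K!\,\Gamma}\bigr).
\]
If $\Psi\ge z_0$, then \eqref{eq:w} gives $x_a\le1/(2K!)$ for some $a\in\Bcal$. The left side is then at least $1/(2K!)$, and the claim follows.
\end{IEEEproof}

\subsection{Gossip on a Star}
A \emph{$Q$-star} has a hub, $Q$ leaves and $K$ further nodes called samplers. There are links in both directions between the hub and each leaf, and a link from each sampler to the hub. Updates enter only through the samplers. In this subsection these links have rate $1$. We always assume that
\begin{equation}\label{eq:Qlarge}
\ln\ln Q\ge K^{C_0K}
\end{equation}
for a sufficiently large absolute constant $C_0$.

\begin{lemma}\label{lem:star}
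Suppose that at time $0$ the hub and leaves hold stamps in $\Scal$, that $|\Bcal|>1$, and that each stamp of $\Bcal$ is held by at least $Q/\ln^2Q$ leaves. Let $2Q\le t\le\exp(2Q/\sqrt{\ln Q})$. Suppose that up to time $t$ the samplers hold stamps in $\Scal$, chosen independently of the star's transmissions. Then, with probability at least $0.9$, at least $Q^{0.9}$ leaves at time $t$ hold updates that left the source before $t-\sqrt Q$.
\end{lemma}
\begin{IEEEproof}
Condition on the stamps of the samplers. Let $x_a$ be the fraction of leaves holding stamp $a$, and let $h$ be the stamp of the hub. Write $e_a$ for a coordinate vector. For each $b\prec h$, the vector $x$ changes by $(e_h-e_b)/Q$ at rate $Qx_b$. For each $b\succ h$, a leaf changes $h$ to $b$ at rate $Qx_b$. The samplers change $h$ at total rate at most $K$.

\emph{Step 1: a Lyapunov function.} Let $\phi_a=p_a/w_a$ for $a\in\Bcal$ and $\phi_a=0$ otherwise. Define
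\begin{equation}
V(x,h)=\Psi(x)-\frac{\partial_h\Psi(x)+2\phi_h(x)}{Q},
\end{equation}
where $\partial_h$ is the partial derivative in $x_h$. Suppose that $w_a\ge\omega\ge Q^{-0.1}$ for all $a\in\Bcal$. By \eqref{eq:w}, the $\phi_a$ and the first derivatives of $\Psi$ are $O(1/\omega)$. The first derivatives of the $\phi_a$ and the second derivatives of $\Psi$ are $O(1/\omega^2)$. Thus $|V-\Psi|$ and all jumps of $V$ are $O(1/(Q\omega))$.

Up to an error $O(K/(Q\omega^2))$, which includes the samplers, the generator applied to $V$ equals
\begin{align}
&\sum_{b\prec h}x_b(\partial_h\Psi-\partial_b\Psi)+\sum_{b\succ h}x_b\bigl[\partial_h\Psi-\partial_b\Psi-2(\phi_b-\phi_h)\bigr]\nonumber\\
&\qquad=\nabla\Psi\cdot(e_h-x)-\sum_b(1+A_{bh})x_b(\phi_b-\phi_h).\label{eq:gen}
\end{align}
Read $p_h/x_h$ as $0$ when $h\notin\Bcal$. Differentiation, and the identity $\sum_b(1+A_{bh})x_b=1-u_h$, give
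\begin{align*}
\nabla\Psi\cdot(e_h-x)&=1-\frac{p_h}{x_h}+\sum_{a\in\Bcal}p_a\frac{A_{ah}-u_a}{1-u_a},\\
\sum_b(1+A_{bh})x_b(\phi_b-\phi_h)&=\sum_{a\in\Bcal}p_a\frac{1+A_{ah}}{1-u_a}-\frac{p_h}{x_h}.
\end{align*}
All terms involving $h$ cancel in \eqref{eq:gen}. The drift of $V$ is therefore
\begin{equation}\label{eq:drift}
-2\Gamma(x)+O\bigl(K/(Q\omega^2)\bigr).
\end{equation}

\emph{Step 2: the stamps in $\Bcal$ survive.} Initially $\Psi\le z_1$, where $z_1=4\ln\ln Q$. For $z\in\{z_0,z_1\}$, the condition $\Psi\le z+3$ implies
\[
w_a\ge\omega_z=e^{-(z+3)K!}\ge Q^{-0.1}\qquad(a\in\Bcal).
\]
In the region $z_0\le\Psi\le z+3$, Lemma~\ref{lem:game}, \eqref{eq:Qlarge} and \eqref{eq:drift} show that the drift of $V$ is at most $-\kappa$. The total jump rate is at most $2Q$. A second-order expansion then shows that $e^{\theta_zV}$ is a supermartingale in this region, where $\theta_z=c\kappa Q\omega_z^2$ and $c>0$ is a small absolute constant. By optional stopping, from any state with $\Psi\le z+1$,
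\begin{equation}\label{eq:escape}
\Prob[\Psi\text{ exceeds }z+3\text{ before falling below }z_0]\le e^{-\theta_z}.
\end{equation}
The mean time to leave the region is at most $(z+3)/\kappa$.

Taking $z=z_1$, we see that $\Psi$ falls below $z_0$ by time $Q$ with probability at least $0.99$. After that, apply \eqref{eq:escape} with $z=z_0$ at each upward crossing of $z_0$. The expected number of crossings by time $t$ is at most $2Qt$. By \eqref{eq:Qlarge},
\[
\theta_{z_0}\ge Q\exp(-K^{O(K)})\ge Q/(\ln Q)^{1/4},
\]
so $2Qt\,e^{-\theta_{z_0}}\le0.01$. Write $\omega=\omega_{z_0}$. We conclude that the event
\[
G=\{x_a\ge\omega/2\text{ throughout }[t-\sqrt Q,\,t]\text{ for all }a\in\Bcal\}
\]
has probability at least $0.98$.

\emph{Step 3: new updates gain no advantage.} Fix $a\in\Bcal$. Call a copy of an update \emph{recent} if it descends from a sampler's transmission after time $t-\sqrt Q$. Let $\xi$ be the fraction of recent copies among the leaves with stamp $a$. It is $0$ at time $t-\sqrt Q$.

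Condition on the path of $(x,h)$ and on which changes of $h$ were caused by samplers, and suppose that $G$ holds. By symmetry, the leaf involved in each transition is still uniform among the leaves with the relevant stamp. While $h\ne a$, leaves with stamp $a$ can only be overwritten, which preserves the mean of $\xi$. During a sojourn of the hub at $a$, none is overwritten, and all new ones are copies of the hub's update.

If the hub obtained that update from a leaf, it is recent with probability $\xi$, so the mean of $\xi$ is again preserved. A sojourn already under way at time $t-\sqrt Q$ creates no recent copies. A sojourn begun by a sampler raises $\xi$ by at most $2/(\omega Q)$ for each leaf that it overwrites.

Now remove the conditioning. Since $(Ap)_a=0$ and $|\Bcal|>1$, some stamp in $\Bcal$ beats $a$. As long as the inequalities in $G$ hold, a sojourn at $a$ ends at rate at least $\omega Q/2$ and overwrites leaves at rate at most $Q$. It thus overwrites at most $2/\omega$ leaves on average. The samplers transmit $K\sqrt Q$ times on average, so
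\[
\E[\xi(t)\mathbf 1_G]\le\frac{4K}{\omega^2\sqrt Q}\le0.01.
\]
With probability at least $0.96$, $G$ holds and $\xi(t)\le1/2$. In that case at least $\omega Q/4\ge Q^{0.9}$ leaves hold copies that are not recent.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\emph{The network.} Let $J=100K$. Let $t_1\ge H^2$ be the least integer for which $Q_1=t_1^2$ satisfies \eqref{eq:Qlarge}. For $1\le j\le J$, put $Q_j=t_j^2$, and let $t_{j+1}$ be the least multiple of $6t_j$ that is at least $\exp(Q_j/\sqrt{\ln Q_j})$.

The source has a rate $1$ link to a node called the \emph{gateway}. For each $j\le J$ there is a $Q_j$-star, and the gateway has a link to each of its samplers. These links, and all links within that star, have rate $\rho_j=\ln Q_j$. Since $t_{j+1}^2\le e^{Q_j}$, this uses at most $\exp^{(CK)}(H)$ nodes. Each remaining node has only a rate $n$ link from the source.

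The maximum of $Q$ independent unit exponentials exceeds $\ln Q$ by a positive part of mean at most $1$. Once the gateway is reached, star $j$ is therefore flooded within time $1$ plus a nonnegative excess of mean at most $(K+2)/\rho_j$. The remaining nodes are all reached in mean time at most $1$. By \eqref{eq:vmax},
\[
\bar v_{\max}\le3+\sum_j(K+2)/\rho_j\le4.
\]

\emph{Choice of a time scale.} Fix a protocol, an initial state, and a horizon $T$ that is a multiple of $t_{J+1}$. For each $j\le J+1$, partition $[0,T)$ into windows of length $t_j$. Let $\nu_j$ be the expected number of distinct stamps that the gateway holds in a uniformly chosen such window. Then $1\le\nu_1\le\cdots\le\nu_{J+1}\le K$, so $\nu_{j+1}-\nu_j\le0.01$ for some $j\le J$. Fix this $j$, and write $Q=Q_j$ and $\rho=\rho_j$. Call the windows of lengths $t_j$ and $t_{j+1}$ short and long.

A short window is \emph{good} if both of the following hold.
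\begin{itemize}
\item The gateway holds in it every stamp that it holds in the enclosing long window.
\item The source's transmissions to the gateway cut it into at most $2t_j$ pieces, each of length at least $t_j^{-2}$.
\end{itemize}
For a uniformly chosen short window, the first condition fails with probability at most $0.01$ by the choice of $j$. The second fails with probability $O(1/t_j)\le0.01$. Call a long window good if at most $4\%$ of its short windows are not good. By Markov's inequality, a uniformly chosen long window is good with probability at least $1/2$.

Condition on the entire history of the source. This determines the gateway's stamps and is independent of all other transmissions. Fix a good long window, and let $\Scal_0$ be the set of stamps that the gateway holds in it. Divide its first half into triples of short windows. At least $t_{j+1}/(10t_j)$ triples consist of good windows.

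\emph{Capturing the stamps.} Say that a leaf or sampler of star $j$ is \emph{locked} if no stamp that can reach it in the rest of the long window beats its own. Consider a good triple and any state at its start. We claim that, with probability at least
\begin{equation}\label{eq:capture}
\exp\bigl(-O(K^2Q/\ln Q)\bigr),
\end{equation}
there is a moment in the triple when either a node is locked, or the star is in the initial state required by Lemma~\ref{lem:star} for some $\Scal\supseteq\Scal_0$, with all sampler stamps in $\Scal_0$.

If no stamp of $\Scal_0$ beats that of some sampler, then that sampler is locked. Otherwise, assign each sampler a target in $\Scal_0$, so that every stamp of $\Scal_0$ is a target. Require that the gateway transmit to each sampler in every piece, up to a piece of the second short window in which it holds that sampler's target. Require also that it then be silent on that link until the second window ends.

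In the first window, each sampler is offered a stamp that beats its own, so at some point it agrees with the gateway. It follows the gateway from then on, because each new stamp of the gateway beats the previous one. Hence every sampler ends the second window with its target. These requirements have probability at least
\[
\bigl[(t_j^{-2}/2)^{4t_j}e^{-2\rho t_j}\bigr]^K=\exp\bigl(-O(K\sqrt Q\ln Q)\bigr).
\]

We now prescribe a list of transmissions at the start of the third window. First, at most one transmission makes the hub and one leaf agree. Let $\Scal$ be the union of $\Scal_0$ and the stamps then held by leaves. Every stamp of $\Scal$ is held by a leaf or a sampler. Set aside one holder of each.

Let $\Ccal$ be the top strongly connected component of the tournament on $\Scal$, whose members beat all other stamps of $\Scal$. If $|\Ccal|=1$, the holder of that stamp is locked. Otherwise $\Ccal$ has a Hamiltonian cycle $a_1\prec a_2\prec\cdots\prec a_k\prec a_1$, as does every strongly connected tournament with more than one vertex \cite{camion}. The optimal strategy of $\Ccal$ is also optimal for $\Scal$, so $\Bcal\subseteq\Ccal$. Every stamp of $\Scal$ is beaten by some $a_i$, and in particular $|\Bcal|>1$.

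Choose $k$ disjoint groups of $g=\lceil Q/\ln^2Q\rceil$ leaves that have not been set aside. Let the holders send $a_1,\ldots,a_k$ to the hub, in this order, for three laps.
\begin{enumerate}
\item In the first lap the hub accepts some $a_i$. It follows the cycle from then on.
\item In the second lap the hub transmits to all the groups after each step. For the same reason, these leaves fall into step with it.
\item In the third lap it does the same, but stops transmitting to group $i$ once that group has received $a_i$.
\end{enumerate}
The star is now in the required state. The list has $r\le3K^2g\le Q$ transmissions. The links into and within the star have total rate at most $3Q\rho$. The probability that exactly this list occurs on them in time $1/(Q\rho)$ is at least $e^{-3}Q^{-r}/r!$. This proves \eqref{eq:capture}.

\emph{The resulting age.} By \eqref{eq:Qlarge} and the definition of $t_{j+1}$, the number of good triples is more than $5$ times the reciprocal of \eqref{eq:capture}. With probability at least $0.99$, some triple succeeds. Consider the first success and a time $t$ in the last quarter of the long window. If a node was locked, its update at time $t$ is at least $t_{j+1}/4$ time units old. Otherwise the samplers keep stamps in $\Scal_0$ until the long window ends, and Lemma~\ref{lem:star} applies with time scaled by $\rho$. With probability at least $0.9$, at least $Q^{0.9}$ leaves then hold updates older than $\sqrt Q/\rho$.

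Remove the conditioning and choose $t$ uniformly in $[0,T)$. One of these two conclusions holds with probability at least $\frac12\cdot\frac14\cdot0.99\cdot0.9>0.11$. Except with probability $0.01$, the numbers of versions generated in the preceding $t_{j+1}/4$ and $\sqrt Q/\rho$ time units are both at least half their means. Therefore
\begin{equation}
\E\Bigl[\sum_{\text{samplers }i}\tilde X_i(t)+\frac1Q\sum_{\text{leaves }i}\tilde X_i(t)\Bigr]
\ge0.1\min\Bigl\{\frac{t_{j+1}}{8Q},\frac{Q^{0.4}}{2\rho}\Bigr\}\ge(K+1)Q^{1/4},
\end{equation}
where the sums are over star $j$. The weights on the left add up to $K+1$. Some node thus has average age at least $Q^{1/4}\ge H$ on $[0,T)$. This holds for infinitely many $T$, and there are finitely many nodes. Hence $\tilde v_i\ge H$ for some $i$, which completes the proof.

\section{Conclusion}
Unbounded version numbers are not needed for timely gossip. On every network with polynomially bounded rates, $O(\log^*n)$ stamps and a source that knows the flooding time preserve the average age of the stalest node within any fixed factor greater than one. Among tournament comparison rules this order is optimal, and no fixed set of stamps serves all networks.

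Several questions remain. Theorem~\ref{thm:lower} does not cover rules that leave some pairs of stamps incomparable, or nodes that rewrite stamps or keep timers. We do not know whether a fixed finite automaton can be order-optimal on every network. The guarantee of Theorem~\ref{thm:upper} for an individual node is additive, and it is weak for nodes that are much fresher than the rest. Finally, although a clean start needs no settling time, our bound on recovery from an arbitrary state is doubly exponential. The tradeoff between the number of stamps and the recovery time is open.

\end{document}
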